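# A Short Proof of the Ordinal Conditions for Additive Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Victor, Aguilar and Waraich characterized the triadic similarity judgments that are locally compatible with a symmetric distance, an ultrametric, or an additive tree. The substantial step is sufficiency for additive trees, which they prove by a nested case analysis of the rank order of six dissimilarities. We give a proof without cases. We apply the transformation $u\mapsto(e^{tu}-1)/t$ and let $t$ run over the real line. Either the two largest sums in the four-point condition coincide for some $t$, or one sum is always the largest, and the limits $t\to\pm\infty$ then exhibit the forbidden rank order. The argument also covers tied dissimilarities, which the original converse excludes. Short proofs of the other characterizations are included.

**Keywords:** perceptual spaces; triads; additive trees; four-point condition; exponential means.

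## 1 Introduction

Similarity judgments are a principal source of evidence about the geometry of perceptual and semantic domains [9, 11]. Often the data are purely ordinal: a participant reports which of two stimuli is closer to a reference, but not by how much. A geometric model can be tested against such data once its constraints on distances have been turned into constraints on rank order.

Victor, Aguilar and Waraich [12] did this for three models. Their conditions for symmetric distances and ultrametrics involve three stimuli and follow closely from the definitions (Propositions 2.1 and 2.3 of [12]). The additive tree, or *addtree*, is harder, because it constrains sums of distances, and monotonic transformations do not preserve the order of sums. They identified a pattern of comparisons among four stimuli that excludes an addtree (their Proposition 2.5). They then proved a converse: if the pattern is absent and the six dissimilarities are distinct, some increasing transformation of the dissimilarities satisfies the four-point condition (their Proposition C.1).

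The purpose of this note is to simplify the proof of this characterization. The only earlier proof of the converse that we know is the one in [12], which tailors a transformation to the rank order of the data, case by case. Here one family of transformations serves for every rank order. One end of the family compares pairs of dissimilarities by their larger members, and the other end compares them by their smaller members. A pair that leads throughout gives the forbidden pattern. Otherwise there is a tie for the lead somewhere, and a tie is what the four-point condition asks for.

Section 2 fixes the terminology and treats symmetry, ultrametrics and addtrees in turn; the main argument is the proof of Proposition 2.5. No result of [12] is assumed. Section 3 compares the argument with earlier work and describes its limits.

## 2 Theory

### Overview, key terms, and preliminaries

We work in the framework of [12]. A *dissimilarity* is a function $D(x,y)\ge 0$ on pairs of stimuli that vanishes exactly when $x=y$. It need not be symmetric. A *triad* $(r;x,y)$ consists of a reference $r$ and two comparison stimuli, all distinct. Its *choice probability* $R(r;x,y)$ is the probability that $x$ is judged closer to $r$ than $y$ is. The only link assumed between $R$ and $D$ is

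$$\operatorname{sgn}\bigl(R(r;x,y)-\tfrac12\bigr)=\operatorname{sgn}\bigl(D(r,y)-D(r,x)\bigr).\tag{2.1}$$

A *symmetric distance* is a dissimilarity $d$ with $d(x,y)=d(y,x)$. We say that $D$ is *pointwise compatible* with $d$ on a set of triads if (2.1) remains true on those triads when $D$ is replaced by $d$. It is *setwise compatible* with $d$ if $d=F(D)$ for a strictly increasing $F$. The second property implies the first.

A *triplet* consists of the triads on three stimuli. The *tent* $\{z;a,b,c\}$ consists of the triplet on $a,b,c$ (its *base*) and the triads that compare two of $a,b,c$ with the reference $z$ (its *tripod*). We call a set of two stimuli an *edge*. The six edges on four stimuli fall into three *opposite pairs*,

$$\{zc,ab\},\qquad\{zb,ac\},\qquad\{za,bc\},$$

each containing one tripod edge and one base edge.

An *addtree distance* is the path-length distance between stimuli placed at distinct vertices of a tree with positive edge weights. We use the classical description of these distances [2, 3]: a symmetric distance on a finite set is an addtree distance if and only if, for all $u,v,w,x$, the largest of the three *pairsums*

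$$d(u,v)+d(w,x),\qquad d(u,w)+d(v,x),\qquad d(u,x)+d(v,w)\tag{2.2}$$

is attained at least twice. This is the *four-point condition*. When two of the points coincide, it reduces to the triangle inequality.

### Conditions for compatibility with distance-based models

#### Symmetry

For the triplet on $x,y,z$, let $\sigma_1,\sigma_2,\sigma_3$ be the signs of $R(x;y,z)-\frac12$, $R(y;z,x)-\frac12$ and $R(z;x,y)-\frac12$. Pointwise compatibility with a symmetric distance $d$ means that these are also the signs of

$$\delta_1=d(x,z)-d(x,y),\quad \delta_2=d(x,y)-d(y,z),\quad \delta_3=d(y,z)-d(x,z).\tag{2.3}$$

**Proposition 2.1** (ordinal conditions for symmetry). *On a triplet, $D$ is pointwise compatible with a symmetric distance if and only if the $\sigma_i$ all vanish or include both $+1$ and $-1$.*

*Proof.* The $\delta_i$ sum to zero, so the condition is necessary. Conversely, suppose it holds, with $n_+$ positive and $n_-$ negative signs. Let $\delta_i$ be $n_-$, $0$ or $-n_+$ according as $\sigma_i$ is $+1$, $0$ or $-1$. These numbers have the required signs and sum to zero. The positive distances $d(x,y)=3$, $d(x,z)=3+\delta_1$, $d(y,z)=3-\delta_2$ then satisfy (2.3). ∎

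#### Ultrametric

A symmetric distance is an *ultrametric* if the largest of the three distances among any three points is attained at least twice.

**Proposition 2.2** (ordinal conditions for ultrametric). *On a triplet, $D$ is pointwise compatible with an ultrametric if and only if it is pointwise compatible with a symmetric distance and, after some cyclic shift of the indices,*

$$\sigma_1\ge0,\qquad\sigma_2\le0,\qquad\sigma_3=0.\tag{2.4}$$

*Proof.* Let $d$ be any compatible symmetric distance. By (2.3), condition (2.4) says that $d(x,y)\le d(x,z)=d(y,z)$. Its cyclic shifts put the other two edges in the role of $xy$. So one of the three shifts holds exactly when $d$ is an ultrametric. ∎

**Remark 2.3.** If $D$ is symmetric, the proof applies with $d=D$. Hence a symmetric $D$ that meets the condition on every triplet is itself an ultrametric on the whole stimulus set.

#### Addtree

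Call a tent $\{z;a,b,c\}$ *obstructed* if, for some labeling of its base,

$$\begin{aligned}
R(z;c,b)\le\tfrac12\ \text{ and }\ R(a;b,c)\le\tfrac12,&\quad\text{not both equalities;}\\
R(z;c,a)\le\tfrac12\ \text{ and }\ R(b;a,c)\le\tfrac12,&\quad\text{not both equalities.}
\end{aligned}\tag{2.5}$$

This is the pattern identified in [12]. If $D$ is pointwise compatible on the tent with a symmetric distance $d$, then (2.5) is equivalent to

$$\begin{aligned}
d(z,c)\ge d(z,b)\ \text{ and }\ d(a,b)\ge d(a,c),&\quad\text{not both equalities;}\\
d(z,c)\ge d(z,a)\ \text{ and }\ d(a,b)\ge d(b,c),&\quad\text{not both equalities.}
\end{aligned}\tag{2.6}$$

In words, *one opposite pair contains a largest tripod edge and a largest base edge, and has strictly the largest pairsum.*

**Proposition 2.4** (necessary ordinal conditions for addtree). *On an obstructed tent, $D$ is not pointwise compatible with any addtree distance.*

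*Proof.* A compatible distance satisfies (2.6). Adding the two inequalities in each row shows that $d(z,c)+d(a,b)$ strictly exceeds both other pairsums, so the four-point condition fails. ∎

For the converse we use the functions

$$f_t(u)=\int_0^u e^{ts}\,ds\qquad(t\in\mathbb R),\tag{2.7}$$

so that $f_0(u)=u$ and $f_t(u)=(e^{tu}-1)/t$ for $t\neq0$. They are continuous in $t$, strictly increasing in $u$, and zero at $u=0$.

**Proposition 2.5** (sufficient ordinal conditions for addtree). *Let $D$ be a symmetric dissimilarity on four stimuli, with ties allowed. If no tent is obstructed, there is a strictly increasing $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$ such that $d=F(D)$ satisfies the four-point condition.*

*Proof.* In the $i$-th opposite pair, call one edge *long* and the other *short*, so that their respective dissimilarities satisfy $M_i\ge m_i$. Edges from different pairs always meet. So the three long edges form a star or a triangle, and the short edges form the complementary triangle or star. Thus the long edges and the short edges are, in some order, the tripod and the base of a tent $\mathcal T$.

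We claim that for some $t$ the largest of the three sums

$$S_i(t)=f_t(M_i)+f_t(m_i)$$

is attained at least twice. Suppose not. The sets on which $S_1$, $S_2$ and $S_3$ are strictly largest are then open, disjoint, and cover $\mathbb R$. As $\mathbb R$ is connected, one sum, say $S_1$, is strictly largest for every $t$.

For $t\ne0$ we have $S_i(t)=2f_t(\mu_i(t))$, where

$$\mu_i(t)=\frac1t\log\frac{e^{tM_i}+e^{tm_i}}{2}.\tag{2.8}$$

Hence $\mu_1(t)>\mu_j(t)$ for $j=2,3$. The average in (2.8) lies between the larger exponential and half of it, so $\mu_i(t)\to M_i$ as $t\to+\infty$ and $\mu_i(t)\to m_i$ as $t\to-\infty$. These two limits, together with $S_1(0)>S_j(0)$, give

$$M_1\ge M_j,\qquad m_1\ge m_j,\qquad M_1+m_1>M_j+m_j\qquad(j=2,3).$$

This says that $\mathcal T$ is obstructed, a contradiction. The claim follows.

Fix $t$ as in the claim, and let $K=\max_i f_t(M_i)$. Put $F(0)=0$ and $F(u)=K+f_t(u)$ for $u>0$. The pairsums of $d=F(D)$ on the four distinct stimuli are $2K+S_i(t)$, so the largest is attained at least twice. All nonzero distances lie in $(K,2K]$, so the triangle inequality holds as well. ∎

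Propositions 2.4 and 2.5 together give the characterization. For a symmetric dissimilarity on four stimuli, **pointwise compatibility with an addtree distance, setwise compatibility with an addtree distance, and the absence of an obstructed tent are all equivalent.**

Proposition C.1 of [12] is a special case. It assumes that the dissimilarities are distinct and that no relabeling satisfies the four inequalities in (2.6), and this leaves no tent obstructed.

**Remark 2.6.** The proof uses its hypothesis only for the tent $\mathcal T$. This gives an exact criterion for a single tent, even if $D$ is asymmetric or has ties: *$D$ is pointwise compatible with an addtree distance on $\{z;a,b,c\}$ if and only if the base meets the condition of Proposition 2.1 and the tent is not obstructed.*

Necessity follows from Propositions 2.1 and 2.4. For sufficiency, take a symmetric distance $D'$ compatible with $D$ on the base. Extend it by $D'(z,x)=D'(x,z)=L+D(z,x)$ for $x\in\{a,b,c\}$, where $L$ exceeds its values on the base. Then $D'$ and $D$ give the same comparisons on the tent, and the long edges of $D'$ are the tripod edges. So the proof of Proposition 2.5 applies to $D'$, with the given tent as $\mathcal T$.

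## 3 Discussion

The argument explains why tents are the relevant configurations. Sorting each opposite pair into a long and a short edge always produces a tent, and the two halves of that tent are what the family (2.7) detects at $t=+\infty$ and $t=-\infty$.

### Comparisons to other work

The framework and the conditions for all three models are due to Victor, Aguilar and Waraich [12]. The proof of Proposition 2.4 is their term-by-term comparison, and the proof of Proposition 2.2 condenses theirs. Securing the triangle inequality by confining distances to a range $(K,2K]$ is a standard device, which they use in their Appendix A.

The main difference lies in the converse for addtrees. Appendix C of [12] adds a constant $k$ to all dissimilarities above a threshold. It first distinguishes whether the largest dissimilarity belongs to the largest pairsum. If it does, the proof locates the second-largest dissimilarity, relabels the points, and examines three positions for the third-largest. Proposition 2.5 needs no ranking of the six edges, no threshold, and no distinctness assumption.

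It also avoids two details of the threshold construction that need small repairs. Take $D(z,c),D(z,a),D(z,b)=10,9,5$, with opposite values $3,2,4$. The gap between the two largest pairsums is $k=2$, which yields pairsums $15,13,13$; the value needed is $k=4$. Even then a further constant must be added, since the triangle inequality fails on $z,b,c$.

The analytic ingredients of our proof are classical. The quantities (2.8) are exponential means, which belong to the quasi-arithmetic means of Kolmogorov and Nagumo (see [4, Chapter III]). Their interpolation between minimum and maximum is well known. The functions (2.7) are the utilities of constant absolute risk aversion [8]. The contribution here is their use, together with the tent of long and short edges, to produce the tie in the four-point condition.

Ordinal representation by trees has also been studied in phylogenetics and classification, mainly for the purpose of reconstructing a tree on many points [5, 6, 7, 10].

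### Limitations and caveats

The parameter $t$ is obtained by continuity rather than from a formula, and it depends on the four stimuli. The characterization is therefore local, as in [12].

This restriction cannot be removed. Arrepol, Soto-Gomez and Thraves Caro [1, Theorem 15] exhibit a strict Robinson dissimilarity whose triadic comparisons no tree reproduces. Here *strict Robinson* means that $D$ is symmetric with distinct values, and that the stimuli are ordered so that $D(i,k)>\max\{D(i,j),D(j,k)\}$ whenever $i<j<k$. Such a dissimilarity has no obstructed tent. Indeed, among $i<j<k<l$ the largest edge is $il$, so only the pair $\{il,jk\}$ could lead in (2.6), but $jk$ is smaller than both $ik$ and $jl$. Thus every four stimuli in their example are setwise compatible with an addtree, while the whole set is not even pointwise compatible with one. More generally, finding a weighted tree that preserves a given total order of the distances is NP-hard [10].
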